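# When Bias Correction Makes The Bias Explode: Thresholds For Logistic Regression On Factorial And Replicated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we study the exact bias of the Cordeiro–McCullagh bias-corrected MLE in logistic regression with $n$ trials and $p$ parameters. Expectations are conditional on the design, the parameter lies in the unit ball, and estimators are set to zero when the MLE does not exist. For full two-level factorial designs, we prove a sharp threshold at $p=2\log n/\log\log n$. Below it the corrected estimator has bias at most $n^{-2+o(1)}$. Above it the bias exceeds $\exp(n^{1+c})$ at most parameter values. For a fixed number $d$ of bounded continuous covariates and a fixed number $m$ of trials per design point, the correction is valid if $d=1$ or $m\le2$, whereas its maximal bias is $\exp(n^{d/2+o_P(1)})$ if $d,m\ge3$. In all these designs the first-order formula for the bias of the MLE itself is valid.

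**AMS 2000 subject classifications:** Primary 62F12; secondary 62J12.

**Keywords and phrases:** Bias correction; Factorial design; Growing dimension; Ill-conditioned sign matrices; Logistic regression.

## 1. Introduction

Let $x_1,\dots,x_N\in\mathbb R^p$ be design vectors and let $Y_i\sim\mathrm{Bin}(m,\mu(x_i^\top\beta))$ be independent, where $\mu(t)=1/(1+e^{-t})$. Put $n=mN$ and $V=\mu(1-\mu)$. The maximum likelihood estimator (MLE) $\hat\beta$ is the Z-estimator solving

$$\sum_{i=1}^N\big(Y_i-m\mu(x_i^\top\hat\beta)\big)x_i=0.\tag{1.1}$$

Write $J=J(\beta)=m\sum_iV(x_i^\top\beta)x_ix_i^\top$ for the information and $H_i=mV(x_i^\top\beta)\,x_i^\top J^{-1}x_i$ for the leverages. The first-order bias and the bias-corrected estimator are

$$b(\beta)=J^{-1}\sum_{i=1}^NH_i\big(\mu(x_i^\top\beta)-\tfrac12\big)x_i,\qquad\tilde\beta=\hat\beta-b(\hat\beta).\tag{1.2}$$

Formula (1.2) goes back to Cox and Snell (1968)[5], Schaefer (1983)[14] and Cordeiro and McCullagh (1991)[4]. A formal expansion gives $\tilde\beta$ a bias of order $n^{-2}$.

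Peng [12] pointed out that such an expansion is not yet a statement about an expectation. He made the estimator constant on an exceptional event, the *s-space*, and bounded the remainder in the resulting exact bias of a Z-estimator. His rates are $O(p^{9/2}n^{-3/2})$ for $p=o(n^{4/13})$ and, under further conditions, $O(p^{5/2}n^{-3/2}+p^{7/2}n^{-2})$ for $p=o(n^{4/7})$. For logistic regression, his formula (3.9) is $b(\beta)$.

He also indicated two extensions. His Remark 2.3 carries the rate over to bias-corrected estimators, under assumptions left unspecified. His Remark 5.1 suggests that the global conditions on the estimating function, notably the invertibility condition (B1), need only hold near the true parameter. Logistic regression is the natural test of both, because its information is well conditioned locally and degenerates at infinity.

We show how far these two extensions can be combined. In two regular classes of designs the bias expansion does hold. The correction (1.2), however, is not valid for any polynomial growth of $p$ that the factorial design could accommodate, nor even for $p$ of order $\log n$. It breaks down at $p=2\log n/\log\log n$. With three continuous covariates observed in triplicate, it breaks down in fixed dimension.

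It is well known that $\tilde\beta$ is undefined for separated data; see the review by Kosmidis (2014)[8]. This is one reason to prefer the estimator of Firth (1993)[6], which Kosmidis and Firth (2021)[9] proved to be always finite. The failure found here is different: it comes from data for which the MLE exists and is only polynomially large.

For growing dimension, Lin, *et al.* (2024)[10] proved asymptotic normality of jackknife-corrected Z-estimators for $p$ up to about $n^{2/3}$. Such results hold with high probability and do not control expectations. Mourtada (2022)[11] controlled expectations for least squares through negative moments of the sample covariance matrix. In our problem the matrix to be inverted depends on the responses. We know of no earlier threshold for the exact bias of (1.2).

Section 2 states the results. Section 3 lists and verifies the properties of the designs that we use. Section 4 contains the proofs.

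## 2. The Bias Thresholds

We take as the s-space the event that (1.1) has no solution, and set $\hat\beta=\tilde\beta=0$ on it. Peng's s-space also includes a singularity event for mean-value matrices, which we do not use.

Let $\mathbb B$ be the Euclidean unit ball. For a given design, write

$$\mathrm{Bias}_\beta(\tilde\beta)=\mathbb E_\beta\tilde\beta-\beta,\qquad\mathrm{MSE}_\beta(\tilde\beta)=\mathbb E_\beta\|\tilde\beta-\beta\|^2.$$

We consider two designs, with $n\to\infty$ in both.

**Design F (factorial).** The $x_i$ are the $N=2^{p-1}$ points of $\{1\}\times\{-1,1\}^{p-1}$. Both $p$ and $m\ge1$ may vary with $n$.

**Design R (replicated).** Here $x_i=(1,z_i^\top)^\top$, where $z_1,z_2,\dots$ are i.i.d. with a density on $[-1,1]^d$ bounded away from zero and infinity. The numbers $m$ and $p=d+1$ are fixed. Probability over the design is denoted by $\Pr$.

The first result shows that the bias formula itself is accurate.

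**Proposition 2.1.** *In Design F, and almost surely in Design R, there is a constant $C$ such that, uniformly on $\mathbb B$,*

$$\mathrm{Bias}_\beta(\hat\beta)=b(\beta)+O(p^Cn^{-2}),\qquad b(\beta)=O(p^{3/2}n^{-1}).$$

*The trimmed correction $\hat\beta-b(\hat\beta)\mathbf 1[\|b(\hat\beta)\|\le1]$, set to zero on the s-space, has bias $O(p^Cn^{-2})$.*

**Theorem 2.1** (Growing dimension). *Consider Design F and fix $\epsilon>0$.*

*(i) If $p\le(2-\epsilon)\log n/\log\log n$, then $\mathrm{Bias}_\beta(\tilde\beta)=O(p^Cn^{-2})$ and $\mathrm{MSE}_\beta(\tilde\beta)=O(p/n)$ uniformly on $\mathbb B$.*

*(ii) If $p\ge(2+\epsilon)\log n/\log\log n$, then for large $n$,*

$$\|\mathrm{Bias}_\beta(\tilde\beta)\|\ge\exp(n^{1+\epsilon/5})$$

*for all $\beta\in\mathbb B$ outside a set of relative volume at most $1/n$. The same lower bound holds for $\mathrm{MSE}_\beta(\tilde\beta)$ at every $\beta\in\mathbb B$.*

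**Theorem 2.2** (Fixed dimension). *Consider Design R.*

*(i) If $d=1$ or $m\le2$, then almost surely $\mathrm{Bias}_\beta(\tilde\beta)=O(n^{-2})$ and $\mathrm{MSE}_\beta(\tilde\beta)=O(n^{-1})$ uniformly on $\mathbb B$.*

*(ii) Let $d\ge3$, $m\ge3$ and $\epsilon>0$. With $\Pr$-probability tending to one, both*

$$\sup_{\beta\in\mathbb B}\|\mathrm{Bias}_\beta(\tilde\beta)\|\quad\text{and}\quad\inf_{\beta\in\mathbb B}\mathrm{MSE}_\beta(\tilde\beta)$$

*lie between $\exp(n^{d/2-\epsilon})$ and $\exp(n^{d/2+\epsilon})$.*

*(iii) If $d=2$ and $m\ge3$, then $\liminf_n\Pr\big(\inf_{\beta\in\mathbb B}\mathrm{MSE}_\beta(\tilde\beta)\ge e^n\big)>0$.*

**Remark 2.1.** In Design R, the MSE of $\tilde\beta$ therefore tends to zero in probability if and only if $d=1$ or $m\le2$. In the critical case (iii) we make no claim about the bias. An exceptional set is needed in Theorem 2.1 (ii), since the symmetry $Y_i\mapsto m-Y_i$ makes the bias vanish at $\beta=0$.

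**Remark 2.2.** The mechanism is as follows. A few nearly dependent design points with mixed responses force $\hat\beta$ to be large. Those points span only a hyperplane, and every point off it is fitted with a logit of size at least $M\gg n$. One eigenvalue of $J(\hat\beta)$ is then about $e^{-M}$. The correction is about $e^M$, which outweighs the small probability of the outcome. Further arguments show that this term does not vanish and that it is not cancelled by other outcomes.

**Remark 2.3.** The responsible outcomes are rare and do not affect limiting distributions. By Proposition 2.1, trimming removes their effect. Our theorems concern the model-based correction (1.2), and not versions built from empirical moments, such as (2.6) of [12].

## 3. Assumptions

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\epsilon$ and, in Design R, on $d$, $m$ and the density. For an index set $P$, let

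$$\sigma(P)=\min_{\|\lambda\|=1}\Big\|\sum_{i\in P}\lambda_ix_i\Big\|,\qquad\kappa=\max_{1\le|P|\le p-1}\sigma(P)^{-1}.$$

We use the following properties, in which $0<\epsilon<1$ is fixed.

**(A)** The entries of the $x_i$ lie in $[-1,1]$, $p=O(\log n)$, and $J(\beta)\succeq c_0nI$ for $\|\beta\|\le2$, where $c_0>0$ is fixed.

**(G1)** $\sigma(P)\ge n^{-C}$ whenever $|P|\le p$.

**(G2)** $\kappa\le n^{d/2+\epsilon}$.

**(G3)** For a constant $k$ and every unit vector $a$, at most $k$ indices satisfy $|x_i^\top a|\le N^{-1-\epsilon}$.

**(G4)** $|\sum_il_iz_{i1}|\ge N^{-k-1}$ for every nonzero $l\in\{-m,\dots,m\}^N$ with at most $k$ nonzero entries.

**Lemma 3.1.** *Design F satisfies (A). In Design R, (A) and (G1) hold almost surely for all large $N$, and (G2)–(G4) hold with probability tending to one.*

PROOF. Let $x$ be uniform on Design F, and let $u$ be a unit vector. Then $E(x^\top u)^2=1$ and $E(x^\top u)^4\le3$. For $\|\beta\|\le2$, the event $|x^\top\beta|>8$ has probability at most $1/16$. By Cauchy–Schwarz it contributes less than $1/2$ to $E(x^\top u)^2$. Thus (A) holds with $c_0=V(8)/2$. In Design R, (A) follows from the strong law of large numbers.

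Suppose $|P|=j\in[2,p]$ and $\sigma(P)\le s$, with $s$ small. Then some $x_i$, $i\in P$, is within $\sqrt j\,s$ of the span of the others. Hence $z_i$ is within $Cs$ of their affine hull, which has dimension at most $j-2$. This has probability at most $Cs^{d-j+2}$. For $j=p$, a union bound and the Borel–Cantelli lemma give (G1). For $j=d$, a union bound gives (G2). If $d=1$, then $\kappa\le1$.

For each unit $a$ we have $\Pr(|x_i^\top a|\le s)\le Cs$. Take an $N^{-1-\epsilon}$-net of the sphere with at most $CN^{2p}$ points. Then (G3) fails with probability at most $CN^{2p}(CN^{-\epsilon})^k$, which tends to zero for large $k$. Finally, (G4) involves $O(N^k)$ sums, each with a bounded density. □

## 4. Proofs

### 4.1. Notation and two lemmas

Let $A_0$ and $A$ be the maxima of $\|\hat\beta\|$ and $\|\tilde\beta\|$ over all outcomes $y$. For $\beta\in\mathbb B$, each outcome has probability at least $e^{-Cn\sqrt p}$. Hence

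$$(A-1)_+^2e^{-Cn\sqrt p}\le\mathrm{MSE}_\beta(\tilde\beta)\le(A+1)^2.\tag{4.1}$$

Since $H_i\ge0$ and $\sum_iH_i=p$, we also have

$$\|b(\beta)\|\le p^{3/2}/\lambda_{\min}(J(\beta)).\tag{4.2}$$

Set $\mathrm{sgn}(0)=1$. When the MLE exists, write $\eta_i=x_i^\top\hat\beta$, $w_i=\mu(-|\eta_i|)$ and $r_i=y_i-m\mu(\eta_i)$. Let $k_i$ be the number of misclassified trials at $x_i$, that is, $m-y_i$ if $\eta_i\ge0$ and $y_i$ otherwise. Then

$$\sum_ir_ix_i=0,\qquad\mathrm{sgn}(\eta_i)r_i=mw_i-k_i,\qquad\tfrac12e^{-|\eta_i|}\le w_i\le e^{-|\eta_i|}.\tag{4.3}$$

The MLE minimizes $D(\beta)=\sum_im\,\mathrm{KL}(y_i/m,\mu(x_i^\top\beta))$, where the Bernoulli divergence satisfies

$$2(s-t)^2\le\mathrm{KL}(s,t)\le\frac{(s-t)^2}{t(1-t)}.\tag{4.4}$$

By Albert and Anderson (1984)[1], the MLE exists unless some $a\ne0$ separates the data. This means that $x_i^\top a\ge0$ whenever $y_i>0$, and $x_i^\top a\le0$ whenever $y_i<m$.

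The first lemma is the usual local expansion.

**Lemma 4.1.** *Assume (A) and let $\beta\in\mathbb B$. There is an event $\mathcal E$ with $\mathbb P_\beta(\mathcal E^c)\le2pe^{-cn/p}$ on which the MLE exists and $\|\hat\beta\|\le2$. Moreover,*

$$\|\mathbb E_\beta[(\hat\beta-\beta)\mathbf 1_{\mathcal E}]-b(\beta)\|+\|\mathbb E_\beta[(\tilde\beta-\beta)\mathbf 1_{\mathcal E}]\|\le Cp^Cn^{-2},\qquad\mathbb E_\beta[\|\tilde\beta-\beta\|^2\mathbf 1_{\mathcal E}]\le Cp/n.$$

PROOF. Put $\Phi(\theta)=N^{-1}\sum_i\mu(x_i^\top\theta)x_i$ and $\xi=n^{-1}\sum_iY_ix_i-\Phi(\beta)$. Let $\mathcal E=\{\|\xi\|\le c_0/3\}$. Hoeffding's inequality gives the probability bound.

The map $\Phi$ is the gradient of a convex function that is $c_0$-strongly convex within distance one of $\beta$. So on $\mathcal E$ the equation $\Phi(\hat\beta)=\Phi(\beta)+\xi$ has a solution $\hat\beta=G(\xi)$, and $\|G(\xi)-\beta\|\le\|\xi\|/c_0$.

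The first five derivatives of $\Phi$ have norm at most $Cp^3$, and $\|\dot\Phi^{-1}\|\le1/c_0$ on this ball. Thus the first four derivatives of $G$, and the first two of $n\,b\circ G$, are at most $Cp^C$ there.

We have $\mathbb E\xi=0$ and $\mathrm{Cov}(\xi)=\dot\Phi(\beta)/n$. The third moments of $\xi$ are $O(n^{-2})$, and $\mathbb E\|\xi\|^4\le Cp^2n^{-2}$. Differentiating the equation for $G$ twice gives $\frac12\mathbb E\,\ddot G(0)[\xi,\xi]=b(\beta)$.

Now expand $G$ to third order and $b\circ G$ to first order. As $\|\xi\|\le\sqrt p$, dropping $\mathbf 1_{\mathcal E}$ from the polynomial terms costs at most $Cp^Ce^{-cn/p}$. This proves the first bound. The second follows from $\mathbb E\|\xi\|^2\le p/n$ and (4.2). □

The second lemma identifies outcomes with an exponentially large correction.

**Lemma 4.2.** *Assume (A), fix $K$, and take an outcome for which the MLE exists. For a unit vector $v$, put*

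$$O=\{i:x_i^\top v\ne0\},\qquad c_i=\mathrm{sgn}(\eta_i)x_i^\top v,\qquad M=\min_{i\in O}|\eta_i|.$$

*Suppose that:*

*(a) $M\ge\sqrt n$, and every $i\in O$ has $k_i=0$ and $|c_i|\ge n^{-K}$;*

*(b) $u^\top J(\hat\beta)u\ge n^{-K}$ for all unit $u\perp v$;*

*(c) there are $0<c'<c''\le n$ with $c''-c'\ge n^{-K}$ such that every $i\in O$ with $|\eta_i|\le M+\sqrt n$ has $0<c_i\le c'$ or $c_i\le-c''$.*

*Then $\|b(\hat\beta)\|\ge e^{M/2}$ for large $n$.*

PROOF. Evaluate everything at $\hat\beta$. Call a quantity negligible if it is smaller than every power of $1/n$. Let $J_O$ be the part of $J$ contributed by $O$. Then $\|J_O\|\le npe^{-M}$ and $Jv=J_Ov$.

The eigenvalues of $J^{-1}J_O$ lie in $[0,1]$. By (b) and the Courant–Fischer theorem, all but one are negligible. Thus $\sum_OH_i=\mathrm{Tr}(J^{-1}J_O)$ exceeds one by at most a negligible amount. On the other hand, Cauchy–Schwarz gives

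$$H_i\ge g_i:=\frac{V(\eta_i)c_i^2}{\sum_OV(\eta_j)c_j^2},\qquad\sum_Og_i=1.$$

So $\sum_O|H_i-g_i|$ is negligible. Since $V(\eta_i)=w_i(1-w_i)$,

$$v^\top Jb=\sum_OH_i(\tfrac12-w_i)c_i=\frac{\sum_Ow_ic_i^3}{2\sum_Ow_ic_i^2}+\text{negligible}.$$

By (4.3) and (a), $\sum_Ow_ic_i=0$. The numerator therefore equals $\sum_Ow_ic_i(c_i^2-c'c'')$. For the indices in (c),

$$c_i(c_i^2-c'c'')\le-(c''-c')c_i^2.$$

The other indices have $w_i\le e^{-M-\sqrt n}$, while the denominator is at least $e^{-M}n^{-2K}$. Their contribution is negligible. Hence $|v^\top Jb|\ge n^{-K}/3$, and $\|b\|\ge e^Mn^{-K}/(3np)$. □

### 4.2. Proof of Proposition 2.1 and the upper bounds

The next lemma is similar in spirit to the bounds of Straszak and Vishnoi (2019)[15] for approximate maximum-entropy solutions. We need a bound for the exact solution.

**Lemma 4.3.** *In Design F, let $U=p^{p/2}$ and $L=\log(4nU)$. Whenever the MLE exists, $\|\hat\beta\|_1=\max_i|\eta_i|\le pUL$.*

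PROOF. We claim that $\mathcal D=\{a\in\{-1,0,1\}^p:|a^\top\hat\beta|\le L\}$ spans $\mathbb R^p$. Given the claim, Cramer's rule and Hadamard's inequality express each $x_i$ in a basis from $\mathcal D$ with coefficients bounded by $U$, and the lemma follows.

Suppose the claim fails. Extend a maximal independent subset of $\mathcal D$ by coordinate vectors to $p-1$ independent vectors, and let $v$ be their cofactor vector. It is a nonzero integer vector orthogonal to $\mathcal D$, with $|x_i^\top v|\le U$ for all $i$.

Put $a_i=\mathrm{sgn}(\eta_i)x_i$ and $c_i=a_i^\top v$. By (4.3), $\Theta=\sum_imw_ic_i=\sum_ik_ic_i$ is an integer.

Let $j$ minimize $|\eta_j|$ subject to $c_j\ne0$. Then $a_j\notin\mathcal D$, so $|\eta_j|>L$ and $|\Theta|\le nUe^{-L}<1$.

If $c_i\notin\{0,c_j\}$, then $(a_i-a_j)/2\notin\mathcal D$, so $|\eta_i|>|\eta_j|+2L$. Such terms contribute less than $w_j$ to $\Theta$ in total absolute value. All other nonzero terms have the sign of $c_j$, and the $j$-th has size at least $w_j$. Thus $0<|\Theta|<1$, a contradiction. □

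By (4.2) and orthogonality of the design, Lemma 4.3 gives

$$A_0\le pUL\le\exp(C\log^2n),\qquad\log A\le CpUL\qquad\text{in Design F.}\tag{4.5}$$

**Lemma 4.4.** *In Design R, assume (G1) and that the MLE exists. Let $t$ be the $p$-th smallest of the $|\eta_i|$. Then $\|\hat\beta\|\le n^Ct$ and $\|b(\hat\beta)\|\le n^Ce^t$. There is a constant $C_1$ such that $t\ge C_1\log n$ implies*

$$m\ge3,\qquad t\le C\kappa,\qquad\text{and}\quad|\eta_i|\le mp\ \text{ whenever }k_i>0.$$

PROOF. The first two bounds follow from (4.2) and (G1), applied to the $p$ points with smallest $|\eta_i|$.

Let $t\ge C_1\log n$ with $C_1$ large. Since $\sum_ir_i\eta_i=0$,

$$\sum_ik_i|\eta_i|=m\sum_iw_i|\eta_i|\le m(p-1)+nte^{-t}\le mp.$$

This proves the last assertion. It also shows that $P=\{i:k_i>0\}$ is contained in $S=\{i:|\eta_i|<t\}$, which has at most $p-1$ elements.

Outside $S$ we have $|r_i|\le me^{-t}$. So (G1) and the score equation give $|r_i|\le n^Ce^{-t}\le e^{-3t/4}$ for every $i$. For $i\notin P$ we have $|r_i|=mw_i$, and hence $|\eta_i|\ge t/2$.

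Put $\rho=\sum_{i\notin P}|r_i|>0$. The score equation gives $\|r_P\|\le\sqrt p\,\kappa\rho$. Therefore

$$\rho t/2\le\sum_{i\notin P}r_i\eta_i=-\sum_{i\in P}r_i\eta_i\le\sqrt p\,\kappa\rho\,\|\eta_P\|,$$

and $t\le C\kappa$.

Suppose $m\le2$. For $i\in P$, the bound $|mw_i-k_i|\le e^{-3t/4}$ forces $w_i\ge\frac12-e^{-3t/4}$. Then $\|\eta_P\|\le Ce^{-3t/4}$. The last display now gives $t\le n^Ce^{-3t/4}$, which is impossible. □

Consequently, in Design R under (G1),

$$A_0\le n^C,\qquad\log A\le C(\kappa+\log n),\qquad A\le n^C\ \text{ if }d=1\text{ or }m\le2.\tag{4.6}$$

Proposition 2.1 follows from Lemma 4.1, (4.2) and the bounds on $A_0$. Indeed, the trimmed estimator equals $\tilde\beta$ on $\mathcal E$ and is bounded by $A_0+1$.

Under the condition of Theorem 2.1 (i), $U\le n^{1-\epsilon/2}$ for large $n$. Then $\log A=o(n/p)$, and $\mathcal E^c$ contributes negligibly to the bias and MSE of $\tilde\beta$. This proves Theorem 2.1 (i). Theorem 2.2 (i) follows in the same way from (4.6). The upper bounds in Theorem 2.2 (ii) follow from (4.1), (4.6) and (G2). □

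### 4.3. Proof of Theorem 2.1 (ii)

Let $q=\lfloor(2+\epsilon/2)\log n/\log\log n\rfloor$, so that $p\ge q+11$ for large $n$. Alon and Vu (1997)[2], building on Håstad (1994)[7], proved that there is an invertible $q\times q$ matrix $B$ with entries $\pm1$ whose inverse has an entry of absolute value $q^{(1/2+o(1))q}$, and that this is the largest possible order.

Let $\omega$ be a column of $B^{-1}$ containing its largest entry in absolute value. Then

$$W:=\|\omega\|_1=n^{1+\epsilon/4+o(1)},\qquad2^q=n^{o(1)}.$$

**Step 1: a gap.** The set $\Pi=\{\omega^\top z:z\in\{\pm1\}^q\}+W\mathbb Z$ is symmetric, contains zero, and has at most $2^q$ points per period. Let $t_0$ maximize the distance to $\Pi$. This distance is some $r\ge2^{-q-1}W$.

Choose $\phi$ with $2\phi\in\Pi$ and $|2\phi-2t_0|\le r$. Then $\phi$ is at distance at least $r/2$ from $\Pi$. After shifting $\phi$ by a multiple of $W$, we have

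$$|\phi|\le W/2,\qquad2\phi\in\Pi,\qquad2^{-q-2}W\le\delta:=\mathrm{dist}(\phi,\Pi)\le W/2.$$

Define

$$\Sigma=\{\tfrac W2\mathbf 1^\top s+\omega^\top z:s\in\{\pm1\}^6,\ z\in\{\pm1\}^q\}.$$

This set is symmetric, has maximum $4W$, and satisfies $\Pi\cap[-3W,3W]\subset\Sigma\subset\Pi$.

**Step 2: a trial parameter.** Replacing $(x_i,y_i)$ by $(-x_i,m-y_i)$ changes neither $\hat\beta$ nor $b$. We may therefore identify the design with $\{\pm1\}^p$ modulo sign. Split $x=(\zeta,s,z,x')$ into blocks of lengths $4$, $6$, $q$ and $p-q-10$. Put

$$\alpha=(W+\tfrac\delta6)\mathbf 1+\tfrac\phi2(1,1,-1,-1),\qquad\beta^*=(\alpha,\tfrac W2\mathbf 1,\omega,0),\qquad v=-\tfrac12(\mathbf 1,0,0,0).$$

If $\mathbf 1^\top\zeta=4$, the values of $x^\top\beta^*$ form the set $2\delta/3+4W+\Sigma$, whose minimum is $2\delta/3$.

If $\mathbf 1^\top\zeta=2$, they form the set $\delta/3+(2W\pm\phi+\Sigma)$. The set in parentheses avoids $(-\delta,\delta)$. It contains $-\delta$, because a point of $\Pi$ nearest to $\phi$ lies in $[-W,W]$ and both signs occur.

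The points with $x^\top v\ne0$ thus fall into three classes according to $c(x)=\mathrm{sgn}(x^\top\beta^*)\,x^\top v$:

$$\min_{c(x)=-2}|x^\top\beta^*|=\min_{c(x)=1}|x^\top\beta^*|=\tfrac23\delta,\qquad\min_{c(x)=-1}|x^\top\beta^*|\ge\tfrac43\delta.\tag{4.7}$$

Let $P=\{x:x^\top v=0,\ |x^\top\beta^*|\le1\}$. We claim that

$$\|u\|_1\le Cq^2W\max_{x\in P}|x^\top u|\qquad\text{for all }u\perp v.\tag{4.8}$$

Denote the maximum by $\rho$ and bound the blocks of $u$ in turn.

- The block $x'$ is unrestricted in $P$. So the last block of $u$ has $\ell_1$-norm at most $\rho$, and it can be removed by averaging over $\pm x'$.
- Let $\zeta_0=(1,-1,1,-1)$ and take $s_0$ with $\mathbf 1^\top s_0=0$. For each row $z$ of $B$, the points $(\pm\zeta_0,\pm s_0,z)$ lie in $P$. Averaging gives $\|Bu_z\|_\infty\le\rho$, so $\|u_z\|_1\le q^2W\rho$.
- The points $(\pm\zeta_0,s,-\mathrm{sgn}\,\omega)$ with $\mathbf 1^\top s=2$ lie in $P$. These $s$ span $\mathbb R^6$, so $\|u_s\|_1\le Cq^2W\rho$.
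- Each $\zeta$ with $\mathbf 1^\top\zeta=0$ has $\alpha^\top\zeta\in\{0,\pm2\phi\}\subset\Sigma$, so it extends to a point of $P$. These $\zeta$ span $\mathbf 1^\perp$, which contains $u_\zeta$. Hence $\|u_\zeta\|_1\le Cq^2W\rho$.

This proves (4.8).

**Step 3: the outcome.** Group the design points into $N'=2^{q+9}$ cells by their first $q+10$ coordinates. Each cell has an even number $m'=n/N'$ of trials. Give a cell the even number of successes nearest to $m'\mu(x^\top\beta^*)$, allocated symmetrically under $x'\mapsto-x'$.

The cells in $P$ have both successes and failures. In a cell with $x^\top v\ne0$, all responses agree with the sign of $x^\top\beta^*$. By (4.8), a separating vector for the pooled $(q+10)$-parameter model would be a multiple of $v$. This is impossible, since $c(x)$ takes both signs. So the pooled MLE exists. By the symmetric allocation, appending zeros to it gives the full MLE $\hat\beta$.

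In a cell with success probability $\mu^*$ under $\beta^*$, the rounding error is at most $\min\{1,m'\mu^*,m'(1-\mu^*)\}$. By (4.4), the pooled criterion $D$ is at most $2N'$ at $\beta^*$, and hence also at $\hat\beta$. Applying (4.4) again gives

$$|x^\top(\hat\beta-\beta^*)|\le C2^q/\sqrt n\qquad(x\in P).$$

By (4.8), $\hat\beta=\beta^*+tv+\Delta$ with $\Delta\perp v$ and $\|\Delta\|_1=o(\delta)$.

Let $M_+$ and $M_-$ be the minima of $\mathrm{sgn}(x^\top\beta^*)x^\top\hat\beta$ over $c(x)>0$ and over $c(x)<0$. By (4.7), one of them is at least $2\delta/3-o(\delta)$. The score equation in direction $v$ shows that $\mu(-M_+)$ and $\mu(-M_-)$ are within a factor $2n$ of each other. Hence $|M_+-M_-|=O(\log n)$. But (4.7) also gives $|M_+-M_-|\ge|t|-o(\delta)$. Thus $t=o(\delta)$.

Therefore (4.7) holds at $\hat\beta$ up to $o(\delta)$, with unchanged signs. Conditions (a) and (c) of Lemma 4.2 hold with $c'=1$ and $c''=2$. Condition (b) follows from (4.8), since the fitted logits on $P$ are bounded. With (4.5), we conclude that

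$$\log A\ge\delta/4\ge n^{1+\epsilon/4-o(1)}.\tag{4.9}$$

The assertion about the MSE follows from (4.1).

**Step 4: no cancellation.** Choose a unit vector $a_0$ such that $T=a_0^\top\tilde\beta$ attains the value $A$, and put $F(\beta)=\mathbb E_\beta T$. The statistic $T$ depends only on $\sum_iy_ix_i\in\mathbb Z^p\cap[-n,n]^p$. With $u_j=e^{\beta_j}$, the function

$$Q(u)=F(\beta)\prod_i(1+e^{x_i^\top\beta})^m\prod_ju_j^n$$

is therefore a polynomial of degree at most $2n$ in each variable. One of its coefficients is a positive integer multiple of $A$. Lagrange interpolation in each variable gives

$$A\le e^{Cnp\log n}\sup_{[0,3]^p}|Q|.$$

The inequality of Brudnyi and Ganzburg (1973)[3] states that, for a convex body $K\subset\mathbb R^p$ and a subset $E$ of positive volume,

$$\sup_K|Q|\le\big(4p\,\mathrm{vol}(K)/\mathrm{vol}(E)\big)^{\deg Q}\sup_E|Q|.$$

Suppose $|F|\le\sqrt A$ on a subset of $\mathbb B$ of relative volume at least $1/n$. Its image $E\subset[0,3]^p$ has volume at least $e^{-p}p^{-p/2}/n$, and $|Q|\le e^{Cn\sqrt p}\sqrt A$ on $E$. Since $p=O(\log n)$, we obtain $\sqrt A\le\exp(n\log^Cn)$. This contradicts (4.9).

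So $\|\mathrm{Bias}_\beta(\tilde\beta)\|\ge\sqrt A-1$ outside a set of relative volume at most $1/n$. □

### 4.4. Proof of the lower bounds in Theorem 2.2

Let $d\ge2$ and $m\ge3$. We use two parameters $\Lambda$ and $h$, and put $\theta=\sqrt\Lambda\,N^{-d/2}$.

- For $d\ge3$, take $\Lambda=\log N$ and $h=N^{-\epsilon}$, with any fixed $0<\epsilon\le1/30$.
- For $d=2$, both are small constants, chosen in Step 3.

The constants in Steps 1 and 2 do not depend on $\Lambda$ or $h$.

**Step 1: nearly dependent points.** Call a set $P$ of $d$ indices *flat* if its points $z_i$ lie in $[-\frac12,\frac12]^d$ and each is within $\theta$ of the affine hull of the others. Given all but one of its points, $P$ is flat with probability at most $C\theta^2$.

The unconditional probability is at least $c\theta^2$. To see this, place $d-1$ points near the vertices of a fixed $(d-2)$-simplex in $[-\frac14,\frac14]^d$. Place the last within $\theta/(2d)$ of a point of their simplex whose barycentric coordinates are all at least $1/(2d)$. Such a set is flat.

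The number $Z$ of flat sets thus satisfies

$$EZ\asymp\Lambda,\qquad EZ^2\le EZ+(EZ)^2+CN^{2d-1}\theta^4.$$

By Cauchy–Schwarz, $\Pr(Z>0)\ge(1+C/\Lambda+C/N)^{-1}$.

For a flat $P$, there is $\lambda$ with $\|\lambda\|_1\ge1$ and $\|\sum_P\lambda_ix_i\|\le\theta$. Let $v$ be a unit normal to the $x_i$, $i\in P$, which are almost surely independent. Let $\gamma\perp v$ solve

$$x_i^\top\gamma=\mathrm{sgn}(\lambda_i)\log(m-1),\qquad i\in P.$$

Taking the combination with coefficients $\lambda_i$ shows that $\|\gamma\|\ge(\log2)/\theta$.

**Step 2: the remaining points.** Condition on the points of a given flat $P$. For $j\notin P$, put $v_j=x_j^\top v$ and $u_j=x_j^\top\gamma/\|\gamma\|$.

Every unit $a$ in the span of $v$ and $\gamma$ satisfies $|x_i^\top a|\le C\theta$ on $P$. Its last $d$ coordinates therefore have norm at least $c$. It follows that the i.i.d. bounded pairs $(v_j,u_j)$ have a bounded density. Also, $\Pr(|v_j|\le s)\ge cs$ for $s\le\frac12$, because the hyperplane meets $[-\frac12,\frac12]^d$.

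Call $j$ *near* if $|v_j|\le1/(hN)$. Each of the following fails with probability at most $Ch$.

1. Some index is near, and every $|v_j|$ is at least $h/N$.
2. Every near $i$ has $|u_i|\ge h^2$.
3. For near $i$ and all $j\ne i$, we have $\big||v_j|-|v_i|\big|\ge h^2/N$.
4. For near $i$ with $|u_i|\ge h^2$ and all $j\ne i$, we have $|u_i-u_jv_i/v_j|\ge h^7$.

The probability that no index is near is at most $e^{-c/h}$. The rest of items 1–3 follows by union bounds. For item 4, condition on such an $i$. A violation requires $|v_j|\le C|v_i|/h^2\le C/(h^3N)$, and it confines $u_j$ to an interval of length $Ch^5$. This has probability at most $Ch^2/N$. There are at most $N$ choices of $j$ and on average $O(1/h)$ near indices.

Summing the failure probabilities over $P$, a flat set satisfying items 1–4 exists with probability at least

$$(1+C/\Lambda+C/N)^{-1}-Ch\Lambda.\tag{4.10}$$

**Step 3: the outcome.** Take such a set, and assume (A) and (G1). Let $j_0$ minimize $|v_j|$. Put $t_j=-x_j^\top\gamma/v_j$ and $M_0=h^7\|\gamma\|/2$. For $j\ne j_0$,

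$$|v_j|\ge|v_{j_0}|+h^2/N\ge(1+h^3)|v_{j_0}|,\qquad|t_j-t_{j_0}|\ge2M_0/|v_{j_0}|.\tag{4.11}$$

Replacing $v$ by $-v$ if necessary, assume that some $t_j$ exceeds $t_{j_0}$. Set

$$t^*=t_{j_0}+M_0/|v_{j_0}|,\qquad\beta^*=\gamma+t^*v.$$

Then $|x_j^\top\beta^*|=|v_j|\,|t^*-t_j|\ge M_0$ for all $j\notin P$.

Define $y_i=m\mu(x_i^\top\gamma)\in\{1,m-1\}$ on $P$, and $y_j=m\mathbf 1[x_j^\top\beta^*>0]$ elsewhere. A separating vector would be a multiple of $v$. The numbers $c_j=|v_j|\,\mathrm{sgn}(t^*-t_j)$ take both signs, so there is none, and the MLE exists.

We have $D(\hat\beta)\le D(\beta^*)\le ne^{-M_0}$. Hence every $j\notin P$ has $k_j=0$ and $|\eta_j|\ge M_0-\log(2n)$. On $P$, (4.4) shows that $\eta_i-x_i^\top\gamma=O(\sqrt n\,e^{-M_0/2})$. By (G1), $\hat\beta=\gamma+\hat tv+o(1)$ for some $\hat t$. Consequently

$$|\eta_j|=c_j(\hat t-t_j)+o(1),\qquad j\notin P.$$

If $j\ne j_0$ and $c_j>0$, then $t_j<t_{j_0}$. By (4.11),

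$$|\eta_j|\ge(1+h^3)|\eta_{j_0}|-o(1)>|\eta_{j_0}|+\sqrt n.$$

Lemma 4.2 therefore applies with $c'=|v_{j_0}|$ and $c''=c'+h^2/N$. Its condition (b) follows from (G1) and the bounded logits on $P$. With (4.6), we obtain

$$\log A\ge c\,h^7N^{d/2}/\sqrt\Lambda.\tag{4.12}$$

For $d=2$, fix $h$ so small that (4.10) is at least $c\Lambda$ for all $\Lambda\le1$. Then fix $\Lambda$ so small that (4.1) and (4.12) give an MSE of at least $e^n$. This proves (iii).

For $d\ge3$, (4.10) tends to one and $\log A\ge N^{d/2-8\epsilon}$. Since $\epsilon$ is arbitrarily small, (4.1) proves the MSE bound in (ii).

**Step 4: propagation of a small bias.** Let $d\ge3$, and assume also (G3) and (G4). Let $y^*$ maximize $\|\tilde\beta\|$. Choose $T=a_0^\top\tilde\beta$ with $\|a_0\|=1$ and $T(y^*)=A$, and put $F(\beta)=\mathbb E_\beta T$. It suffices to refute

$$\sup_{\beta\in\mathbb B}|F(\beta)|\le\sqrt A.\tag{4.13}$$

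The sufficient statistic is no longer lattice-valued, so the polynomial argument of Section 4.3 is not available. We instead continue $F$ analytically along rays.

Fix a unit vector $a$. For $r\le\frac14$, cover $[-r,r]$ by intervals of length $N^{-1-\epsilon}$ with centers $s\in[-\frac12,\frac12]$. Apply (G3) to the normalizations of the vectors $a-s\mathbf e_1$, which have norm at least $\frac12$. This gives

$$\#\{i:|x_i^\top a|\le r\}\le C(1+rN^{1+\epsilon}).$$

For $r>\frac14$ this bound is trivial. Integrating it yields

$$\sum_ie^{-s|x_i^\top a|}\le C(1+N^{1+\epsilon}/s),\qquad s>0.\tag{4.14}$$

Let $k_i^a(y)$ count the trials at $x_i$ misclassified by $a$, and define the entire function

$$f(\tau)=\sum_yT(y)\prod_i\binom m{y_i}\exp\big(-\tau k_i^a(y)|x_i^\top a|\big).$$

For real $\tau>0$, it equals $F(\tau a)\prod_i(1+e^{-\tau|x_i^\top a|})^m$. Thus $|F(\tau a)|\le|f(\tau)|\le2^n|F(\tau a)|$. For $\mathrm{Re}\,\tau>0$, (4.14) gives

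$$|f(\tau)|\le A\exp\{C(1+N^{1+\epsilon}/\mathrm{Re}\,\tau)\}.$$

In the sector $|\arg\tau|<\pi/(2+2\epsilon)$, we have $\mathrm{Re}(1/\tau)\ge c/\mathrm{Re}\,\tau$. So for a large constant $C_2$,

$$g(\tau)=A^{-1}f(\tau)\exp\{-C_2(1+N^{1+\epsilon}/\tau)\}$$

is analytic and bounded by one there. Under (4.13), $|g|\le2^nA^{-1/2}\le A^{-1/3}$ on $(0,1]$.

The map $\tau\mapsto\tau^{1+\epsilon}$ sends the sector onto the right half-plane. In that half-plane slit along $(0,1]$, the harmonic measure of the slit at $\rho>1$ is $(2/\pi)\arcsin(1/\rho)$. This follows from the conformal map $\rho\mapsto\sqrt{\rho^2-1}$. The two-constants theorem (see Ransford (1995)[13]) now gives

$$\log|g(R)|\le-cR^{-1-\epsilon}\log A,\qquad R>1.$$

Put $R_0=N^{1+2\epsilon}$. Since $\log A\ge N^{3/2-8\epsilon}$ and $\epsilon\le1/30$, and since $a$ was arbitrary,

$$|F(\beta)|\le Ae^{-N^\epsilon}\qquad\text{whenever }R_0/2\le\|\beta\|\le2R_0.\tag{4.15}$$

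**Step 5: isolating $y^*$.** Let $\hat\beta$ be the MLE at $y^*$. In Lemma 4.4 we have $t\ge\log A-C\log n$. Hence $\|\hat\beta\|\ge t/\sqrt p\ge R_0$, and all misclassified trials have $|\eta_i|\le mp$.

Put $\beta_1=R_0\hat\beta/\|\hat\beta\|$ and $S=\{i:|x_i^\top\beta_1|\le N^\epsilon\}$. By (G3), $|S|\le k$. Every misclassified trial has $|x_i^\top\beta_1|\le mp$. So all such trials belong to $S$, and

$$\mathbb P_{\beta_1}(Y_S=y_S^*)\ge c.\tag{4.16}$$

Let $K=(m+1)^{|S|}$, which is bounded, and let $0\le j<K$. Under $\beta_1+j\mathbf e_2$, the responses outside $S$ agree with $y^*$ except with probability at most $ne^{K-N^\epsilon}$. On $S$,

$$\mathbb P_{\beta_1+j\mathbf e_2}(y_S)=C_j\,\mathbb P_{\beta_1}(y_S)\,\nu(y_S)^j,\qquad\nu(y_S)=\exp\Big(\sum_{i\in S}y_iz_{i1}\Big),$$

where $C_j\ge c$ does not depend on $y_S$. Therefore (4.15) implies

$$\Big|\sum_{y_S}T(y_S,y^*_{S^c})\,\mathbb P_{\beta_1}(y_S)\,\nu(y_S)^j\Big|\le Ae^{-N^\epsilon/2},\qquad0\le j<K.\tag{4.17}$$

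The $K$ nodes $\nu(y_S)$ are bounded, and by (G4) they are separated by at least $cN^{-k-1}$. The Lagrange polynomial equal to one at $\nu(y_S^*)$ and zero at the other nodes thus has coefficients at most $N^C$.

Combining the inequalities (4.17) with these coefficients and using (4.16), we get $cA\le N^CAe^{-N^\epsilon/2}$. This is false for large $N$. Hence (4.13) fails, and

$$\sup_{\beta\in\mathbb B}\|\mathrm{Bias}_\beta(\tilde\beta)\|\ge\sqrt A-1.$$

Since $\log A\ge N^{d/2-8\epsilon}$ with $\epsilon$ arbitrarily small, this proves (ii). □
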